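# Sharp Limits of Early Stopping in t-SNE for Visualizing Weakly Clustered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long the early exaggeration stage of t-SNE can run on clustered data. Let $\epsilon$ measure the affinity that leaks between clusters. The theory of Cai and Ma (2022) needs the stage to last $o(1/\epsilon)$ units of time, and their experiments suggest that longer runs create false clusters. For dense clusters and a small random initialization, we show that the stage is guaranteed to work exactly between the times $(2\theta)^{-1}\log n$ and $\epsilon^{-1}\log(1/\epsilon)$, where $\theta$ is explicit. Both constants are sharp. Up to a constant factor, the same deadline governs the final output of the nonlinear algorithm. Beyond it, one Gaussian mixture yields clean but false islands, and in another a cluster is trapped forever inside a different cluster. The largest leakage that t-SNE tolerates in this regime is therefore of order $\log\log n/\log n$, whereas spectral clustering tolerates a small constant.

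## 1 Introduction

The t-SNE algorithm of van der Maaten and Hinton (2008) is a standard way to draw high-dimensional data in the plane. An early exaggeration stage forms clusters, and an embedding stage spreads them out. Cai and Ma (2022) showed that the first stage is asymptotically a power iteration, and concluded that on weakly clustered data it should be stopped early. Their theorems give a sufficient condition on the stopping time. Their evidence that a later stop, called *overshooting*, damages the final picture is experimental.

This leaves three questions. How late can the stage stop? Is there always a good time to stop? Can the embedding stage repair an overshoot? The collapse of the map towards a point does not settle them, because the embedding stage magnifies whatever remains. This paper answers all three for dense clusters.

### 1.1 Basic t-SNE Algorithm

Given data $X_1,\dots,X_n$ and bandwidths $\tau_i$, let $p_{j|i}\propto\exp(-|X_i-X_j|^2/2\tau_i^2)$ be a probability distribution on $j\ne i$. Put $p_{ij}=(p_{j|i}+p_{i|j})/2n$ and $\pi_{ij}=n^2p_{ij}$. For a map $y\in(\mathbb R^2)^n$, write
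$$w(x)=(1+|x|^2)^{-1},\qquad w_{ij}=w(y_i-y_j),\qquad Z=n^{-2}\sum_{i\ne j}w_{ij}.$$
The loss is the divergence $\mathrm{KL}$ of $(p_{ij})$ from $q_{ij}=w_{ij}/(n^2Z)$. The iteration is
$$y^{(k+1)}=y^{(k)}+\frac hnV(y^{(k)}),\qquad V_i(y)=\frac1n\sum_{j\ne i}\Big(\frac{w_{ij}}Z-\alpha\pi_{ij}\Big)w_{ij}(y_i-y_j).\tag{1}$$
The first $K_0$ steps form the *early exaggeration stage*. In the *embedding stage* that follows, $(h,\alpha)$ is replaced by $(h',1)$.

Let $L$ be the graph Laplacian with weights $\pi_{ij}/n$, and let $d=\min_iL_{ii}\in[1/2,1]$. Define
$$\eta=\frac{h\alpha/n}{1+h/(n-1)},\qquad T_0=K_0\eta,\qquad\theta=-\frac{\log(1-\eta d)}\eta.\tag{2}$$
Thus $T_0$ is the duration of the first stage, and $\theta\approx d$ for small steps.

Given clusters $H_1,\dots,H_R$, let $L^*$ be the Laplacian with all intercluster weights deleted. We call $\|L-L^*\|$ the *leakage*. With $\bar y_r$ the mean of $y$ on $H_r$, we judge a map by
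$$\operatorname{sep}(y)=\frac{\min_{r\ne s}|\bar y_r-\bar y_s|}{\max_r\operatorname{diam}\{y_i:i\in H_r\}}.$$
A map with $\operatorname{sep}(y)\ge4$ is a full visualization in the sense of Arora et al. (2018).

### 1.2 Main Results and Our Contribution

For leakage at most $\epsilon$, we prove the following.

- **The stopping window.** Early exaggeration separates the clusters when $T_0$ lies between $(2\theta)^{-1}\log n$ and $\epsilon^{-1}\log(1/\epsilon)$. A single example fails on both sides of this window (Theorems 1 and 3).
- **The final map.** A run that meets the deadline with a constant factor to spare separates the clusters at all late iterations (Theorem 2). A run that misses it by a constant factor can display false clusters (Theorem 3), and can be wrong at all late iterations (Theorem 5).
- **The leakage threshold.** The window closes at $\epsilon=2\theta\log\log n/\log n$. Above a constant multiple of this value, no admissible tuning guarantees a correct final map (Corollaries 4 and 6).

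### 1.3 Related Work

The closest work is Cai and Ma (2022). In our notation, their Condition (T2.D) is $\epsilon T_0=o(1)$. Their early stopping theorem measures error relative to $\|y^{(0)}\|_2$. For a random start, the limiting cluster configuration is itself of relative size $n^{-1/2}$. That theorem therefore does not decide whether clusters are visible, and it does not conflict with our lower bounds. Their analysis of the embedding stage does give separation. It assumes $\epsilon T_0=o(1/n)$ and applies while the map has diameter $o(1)$.

Linderman and Steinerberger (2019) proved that exaggeration contracts clusters, and pointed out its link with spectral methods. Arora et al. (2018) proved separation for leakage below $n^{-1/2}$. Clustering by a truncated power iteration goes back at least to Lin and Cohen (2010). Macgregor (2023) analyzed such a method for conductance $O(1/\log n)$.

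Recent negative results concern stationary points (Bergam et al., 2025) or global minimizers (Li and Mossel, 2026). Haridas and Murray (2026) construct spurious critical points using symmetries preserved by the gradient flow. We also use invariant symmetric configurations, but we show that a random start is driven to them, and that one of them leads into a trap that is stable without symmetry. Boundedness of t-SNE maps was studied by Auffinger and Fletcher (2023) and Jeong and Wu (2024). To our knowledge, no earlier result shows that the stopping time changes the eventual output.

### 1.4 Notation and Organization

All limits are taken as $\epsilon\to0$, **uniformly over $n\ge\epsilon^{-30}$**. The results therefore also cover a fixed small $\epsilon$ with $n\to\infty$. Positive constants $c,C$ may change from line to line and never depend on $n$, $\epsilon$ or the tuning. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean or Frobenius norm. The number $\delta\in(0,1/4)$ is fixed and arbitrary.

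Sections 2 and 3 treat the two stages. Sections 4 and 5 give the examples, and Section 6 discusses their scope. Proofs are in Appendices A to C.

## 2 Analysis of the Early Exaggeration Stage

We work under three conditions, where $c_0>0$ is a constant.

> **(C)** There are $R\ge2$ clusters, each of size at least $c_0n$. All pairs have $\pi_{ij}\le1/c_0$, distinct points of one cluster have $\pi_{ij}\ge c_0$, and $\|L-L^*\|\le\epsilon$.
>
> **(I)** $y^{(0)}=\sigma g$, where $0<\sigma\le n^{-1/2}$ and $g\in\mathbb R^{n\times2}$ is standard Gaussian, independent of the data and the tuning.
>
> **(T)** $\alpha,h\ge1$, $\ K_0h\le n$, $\ \eta\|L\|\le0.99$, and $1\le h'\le n^{2/3}$.

These follow the setting of Cai and Ma, who verify the same entrywise bounds for Gaussian mixtures, initialize at scale $o(n^{-1/2})$, and assume $K_0h=o(n)$. Any constant below one could replace $0.99$.

**Theorem 1 (Stopping window).** *Assume (C), (I) and (T). If*
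$$(1+\delta)\frac{\log n}{2\theta}\le T_0\le(1-\delta)\frac{\log(1/\epsilon)}\epsilon,$$
*then $\operatorname{sep}(y^{(K_0)})\to\infty$ in probability.*

The lower end is the time needed for the initial noise to fall below the scale $\sigma/\sqrt n$ of the cluster means. At that scale, leakage can keep each cluster stretched to diameter of order $\epsilon$, while gaps between means shrink no faster than about $e^{-\epsilon T_0}$. The two sizes meet at the upper end.

## 3 Analysis of the Embedding Stage

The embedding stage must enlarge the cluster means from scale $\sigma/\sqrt n$ to scale one. While it does so, the same power iteration continues. The relevant duration is therefore the *effective time*
$$T=T_0+\log(\sqrt n/\sigma)\ \ge\ \log n.$$

**Theorem 2 (Lasting separation).** *Assume (C), (I) and (T). There is $c_1>0$, depending only on $c_0$, with the following property. Suppose*
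$$T_0\ge2\log n,\qquad T\le c_1\frac{\log(1/\epsilon)}\epsilon.$$
*Then, with probability $1-o(1)$, at every sufficiently late iteration all clusters have diameter at most $C$ and their means are at least $c\epsilon^{-1/2}$ apart.*

## 4 Application I: False Clusters from Overshooting

Both examples are Gaussian mixtures built from a *template* of points $\xi_a\in\mathbb R^3\subset\mathbb R^p$ with masses $m_a$. Draw types $a(i)$ independently with probabilities $m_a$, and then draw independently
$$X_i\sim N(\sqrt p\,\xi_{a(i)},I_p),\qquad p\ge n,\qquad\tau_i^2=p.$$
Clusters are unions of types. We specify distances through $K_{ab}=e^{-|\xi_a-\xi_b|^2/2}$, and put
$$\Theta=\min\{\epsilon T,\log n\}.$$

**The rhombus template.** Fix any $\kappa\in(0,1)$. Take four *core* points $(\pm b,\pm a,0)$ of mass $1/8$ and two *satellites* $(\pm r,0,0)$ of mass $1/4$. Choose
$$e^{-2b^2}=\kappa,\qquad e^{-2a^2}=(1-\delta/2)\epsilon/2.$$
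Choose $r>b$ so that the kernel between a satellite and its nearer core points is $\ell=\delta\epsilon/1000$. The four clusters are the upper core pair $H_1$, the lower core pair $H_2$, and the two satellites. For $\kappa=0.99$, the affinities within each cluster agree to about one percent.

**Theorem 3 (Sharpness and false clustering).** *The rhombus sample satisfies (C) with probability $1-o(1)$. Assume (I), (T) and $T\le n^{1/10}$.*

*(a) If $T_0\le(1-\delta)(2\theta)^{-1}\log n$ or $T_0\ge(1+\delta)\epsilon^{-1}\log(1/\epsilon)$, then $\operatorname{sep}(y^{(K_0)})\to0$ in probability.*

*(b) There is $C_1$ such that, if $\Theta\ge C_1\log(1/\epsilon)$ and $\epsilon$ is small, the following holds with probability at least $1-\delta$. For at least $c\Theta n/h'$ consecutive iterations, the map consists of four islands of diameter $o(1)$ at mutual distances at least $1/2$. Each has $(1/4+o(1))n$ points. Two of them each contain a fraction $1/2+o(1)$ of both $H_1$ and $H_2$.*

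The picture in (b) has the right number of clusters, with the right sizes and the wrong members. Comparing the two ends of the window gives the leakage threshold.

**Corollary 4 (Closing of the window).** *Let $\alpha\ge\log^2n$ and $\epsilon_n=2\theta\log\log n/\log n$. If $\epsilon\le(1-\delta)\epsilon_n$, some admissible $K_0$ gives the conclusion of Theorem 1. If $\epsilon\ge(1+\delta)\epsilon_n$, there is a rhombus template on which $\operatorname{sep}(y^{(K_0)})\to0$ in probability for every tuning allowed in Theorem 3.*

Indeed, $\epsilon^{-1}\log(1/\epsilon)$ is decreasing, and at $\epsilon=u\epsilon_n$ it equals $(1+o(1))\log n/(2\theta u)$. Apply Theorems 1 and 3 with $\delta/4$ in place of $\delta$.

## 5 Application II: An Overshoot That Is Never Repaired

**The pyramid template.** Fix a small absolute constant $\mu>0$, and then a small $\kappa>0$ depending on $\delta$. Let $v$ range over the four vectors $(\pm1,0),(0,\pm1)$, and put $m=(1-\mu)/8$.

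The *core* consists of four corners $(bv,0)$ of mass $m$ and an apex $(0,0,a)$ of mass $\mu$. There are four *satellites* $(rv,-a')$ of mass $m$. With $\ell=\epsilon/100$, choose $b,a,r,a'>0$, in this order, to give the following kernels.

| Pair | Kernel |
|---|---|
| adjacent corners | $\kappa$ |
| apex and corner | $\mu\epsilon$ |
| adjacent satellites | $\ell/4$ |
| satellite and its nearest corner | $\ell$ |

The corners form the cluster $H_1$, the apex forms $H_2$, and each satellite is a cluster. All other intercluster kernels are $o(\epsilon)$.

**Theorem 5 (Permanent trapping).** *The pyramid sample satisfies (C) with probability $1-o(1)$. Assume (I), (T) and $T\le n^{1/10}$. There is $C_1$ such that, if $\Theta\ge C_1\log(1/\epsilon)$ and $\epsilon$ is small, the following holds with probability at least $1-\delta$.*

*At every sufficiently late iteration, the four types in $H_1$ lie at the corners of a square of side $\sqrt{5/(4\kappa)}$, and all of $H_2$ lies at its centre, each to within one percent of the side. In particular, $H_2$ stays in the convex hull of $H_1$, and $\operatorname{sep}(y^{(k)})\le1/10$.*

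Thus $H_1$ is drawn as four pieces, each closer to a foreign cluster than to any other piece.

The stopping time alone can cause this. Take $\epsilon=n^{-c}$ with $c$ small, $\sigma=n^{-1/2}$, $h=h'=n^{2/3}$ and $\alpha=n^{1/3}/4$. On the same sample and from the same start, Theorem 2 applies to $K_0=\lfloor\log^2n\rfloor$, and Theorem 5 applies to $K_0=\lfloor\epsilon^{-2}\rfloor$.

For weaker clusters the overshoot is unavoidable, because $\Theta\ge\epsilon\log n$ under every tuning.

**Corollary 6 (Threshold for the final map).** *If $\epsilon\le c\log\log n/\log n$, the choice $\sigma=n^{-1/2}$ and $T_0\in[2\log n,3\log n]$ gives the conclusion of Theorem 2 for all data satisfying (C). If $\epsilon\ge C\log\log n/\log n$, the pyramid is trapped with probability at least $1-\delta$ under every tuning allowed in Theorem 5, including $K_0=0$.*

## 6 Discussion

The condition $\epsilon T_0=o(1)$ can be relaxed by the factor $\log(1/\epsilon)$ and no further. Since $\theta\ge1/2$, a duration slightly above $\log n$ always removes the initial noise.

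The results also separate t-SNE from spectral clustering. By Lemma 8(a), the lowest $R$ eigenvectors are constant on clusters up to $O(\epsilon)$. Being orthogonal, they separate the clusters for every small fixed $\epsilon$. Randomly initialized t-SNE can fail at every such $\epsilon$ once $n$ is large.

Our results concern dense affinities, small initializations and descent without momentum. The examples use symmetric populations, although their samples have no exact symmetry. Permanence is proved only for the pyramid, where the trapped cluster has a small constant mass. The sharp constant in Corollary 6 and the case of bounded perplexity remain open.

## Appendix A. Analysis of the Early Exaggeration Stage

Maps are regarded modulo translations. Let $h_j,\eta_j$ be the values of $h,\eta$ at step $j$, in either stage. Put
$$t_k=\sum_{j<k}\eta_j,\qquad\rho_k=\prod_{j<k}\Big(1+\frac{h_j}{n-1}\Big),\qquad F_k(\lambda)=\prod_{j<k}(1-\eta_j\lambda),$$
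$$x^{(k)}=\sqrt n\,F_k(L)g,\qquad\tilde y^{(k)}=\sigma\rho_kx^{(k)}/\sqrt n.$$
By (T), $\rho_{K_0}\le3$. For $k\ge K_0$,
$$t_k-T_0\le\log(\rho_k/\rho_{K_0})\le(1+o(1))(t_k-T_0).$$
Also $F_k(\lambda')/F_k(\lambda)\le e^{-(\lambda'-\lambda)t_k}$ for $0\le\lambda\le\lambda'\le\|L\|$.

### A.1 Auxiliary Lemmas

**Lemma 7 (Linearization).** *Let $|\cdot|_*$ be a seminorm comparable to the diameter, and let $0\le\lambda\le\epsilon$ satisfy $|(I-\eta_jL)y|_*\le(1-\eta_j\lambda)|y|_*$ for all $j,y$. Put $\Gamma_k=\rho_kF_k(\lambda)$. Suppose that, uniformly for $k\le K$,*
$$|\tilde y^{(k)}|_*\le b_k=o(1),\qquad E_k:=\Gamma_k\sum_{j<k}\eta_jb_j^3/\Gamma_j=o(b_k).$$
*Then $|y^{(k)}-\tilde y^{(k)}|_*\le CE_k$ for $k\le K$.*

*Proof.* Expanding (1) at a constant map gives
$$y^{(k+1)}=\Big(1+\frac{h_k}{n-1}\Big)(I-\eta_kL)y^{(k)}+O(\eta_k|y^{(k)}|_*^3).$$
While the error $e_k$ is at most $b_k$, we have $e_{k+1}\le(\Gamma_{k+1}/\Gamma_k)e_k+C\eta_kb_k^3$. Since $\Gamma_{k+1}\asymp\Gamma_k$, induction finishes the proof. ∎

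The matrices $I-\eta_jL$ are stochastic, so the lemma applies to the diameter with $\lambda=0$.

**Lemma 8 (Slow and fast parts).** *Under (C), the eigenvalues of $L$ satisfy $\lambda_R\le\epsilon$ and $\lambda_{R+1}\ge c_0^2$. Normalize the first $R$ eigenvectors by $|v_r|=\sqrt n$, and write*
$$x^{(k)}=\sum_{r\le R}F_k(\lambda_r)v_rg_r+x_\perp^{(k)},$$
*where the $g_r=v_r^\top g/\sqrt n$ are independent standard Gaussian rows.*

*(a) $\|v_r\|_\infty\le C$, and $v_r$ varies by at most $C\epsilon$ on each cluster.*

*(b) With probability $1-o(1)$, for all $k\le n^2$,*
$$\|x_\perp^{(k)}\|_\infty\le C\log n\,\big(\sqrt nF_k(d)+e^{-ct_k}\big).$$

*(c) For a fixed unit vector $u$, the coordinates of $u^\top x^{(k)}/\sqrt n$ are centred Gaussians with standard deviation in $[F_k(u^\top Lu),1]$. The part coming from $x_\perp^{(k)}$ has standard deviation at most $e^{-ct_k}$.*

*Proof.* The eigenvalue bounds follow from $0\preceq L-L^*\preceq\epsilon I$ and comparison with a complete graph on each cluster.

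Write $L=\operatorname{diag}(d_i)-A$. Rows of $A$ have Euclidean norm $O(n^{-1/2})$, so the equation $(d_i-\lambda_r)v_r(i)=(Av_r)_i$ bounds $\|v_r\|_\infty$. The Laplacian $L-L^*$ has diagonal at most $\epsilon$, whence $\|L^*v_r\|_\infty\le C\epsilon$. If $i$ and $j$ maximize and minimize $v_r$ on a cluster, then
$$(L^*v_r)_i-(L^*v_r)_j\ge c_0^2\big(v_r(i)-v_r(j)\big).$$
This proves (a).

For a coordinate vector $e_i$ we have $(L-d_i)e_i=-Ae_i$, so
$$F_k(L)e_i=F_k(d_i)e_i-\frac{F_k(L)-F_k(d_i)}{L-d_i}Ae_i.$$
On eigenvalues at least $c_0^2$, the divided difference is $O(t_ke^{-ct_k})$. Hence entries of $x_\perp^{(k)}$ have standard deviation at most $\sqrt nF_k(d)+Ce^{-ct_k}$. A union bound gives (b).

The lower bound in (c) is Jensen's inequality for $F_k^2$, which is convex on $[0,\|L\|]$. The upper bounds follow from the spectrum. ∎

### A.2 Proof of Theorem 1

Apply Lemma 8(c) to the direction of $1_{H_r}/|H_r|-1_{H_s}/|H_s|$, which $L^*$ annihilates. Each difference of cluster means of $x^{(k)}$ has standard deviation at least
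$$F_k(\epsilon)\ge e^{-(1+\epsilon)\epsilon t_k}.\tag{3}$$
By parts (a) and (b), the cluster diameters of $x^{(K_0)}$ are at most
$$O_P(\epsilon)+C\log n\,(\sqrt ne^{-\theta T_0}+e^{-cT_0}).\tag{4}$$
Inside the window, the ratio of (4) to (3) is $O_P(\epsilon^{\delta/2}+n^{-c})$.

Finally, apply Lemma 7 with $b_k=\sigma\log n$. In units of $\sigma\rho_{K_0}/\sqrt n$, the error is
$$O(T_0n^{-1/2}\log^3n)=o(\epsilon).\tag{5}$$
So the conclusion passes to $y^{(K_0)}$. ∎

## Appendix B. Analysis of the Embedding Stage

Here $\alpha=1$ in $V$, and $f(x)=w(x)^2x$. We give each step duration $h'/n$ and interpolate linearly. Derivatives of maxima are upper Dini derivatives. We assume $\operatorname{diam}y^{(K_0)}\le1$, which Lemma 7 supplies in every application.

### B.1 Auxiliary Lemmas

**Lemma 9 (Normalization).** *Throughout the embedding stage, $\mathrm{KL}$ is nonincreasing, $Z\ge c$, and $\sum p_{ij}\log(1/w_{ij})\le C$. The constants depend only on an upper bound for the $\pi_{ij}$.*

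*Proof.* Initially $\mathrm{KL}\le C$. We claim that this inequality implies $Z\ge c$.

We have $\sum p_{ij}\log_+(p_{ij}/q_{ij})\le\mathrm{KL}+1$. So the pairs with $p_{ij}/q_{ij}\le C$ and $\pi_{ij}\ge1/4$ carry at least half of the $p$-mass. There are at least $cn^2$ of them, and each has distance at most $r=CZ^{-1/2}$.

Partition the plane into squares of side $r$, and subdivide each into $4^j$ squares. By Cauchy–Schwarz, at least $c4^{-j}n^2-n$ pairs have distance at most $\sqrt2\,r2^{-j}$. Summing over $j$ with $2^j\le\min\{r,c\sqrt n\}$ gives
$$Z\ge cr^{-2}\log\min\{r,c\sqrt n\}.$$
As $Z=Cr^{-2}$ and $n$ is large, $r\le C$. This proves the claim.

Where $Z\ge c$, the field $V$ is bounded, and $\mathrm{KL}$ has gradient $-4V/n$ and Hessian norm $O(1/n)$. Since $h'=o(n)$, the loss decreases along each step, and induction applies. The last bound follows by expanding $\mathrm{KL}$. ∎

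The field $V$ is Lipschitz in the maximum norm on $\{Z\ge c\}$. Therefore
$$\dot y=V(y)+O\big(n^{-1/3}\min\{1,\operatorname{diam}y\}\big).\tag{6}$$

**Lemma 10 (Confinement).** *Let $|H|\ge c_0n$, with $\pi_{ij}\ge c_0$ on $H$ and $\pi_{ij}\le1/c_0$ everywhere. There are $D,\zeta>0$, depending only on $c_0$, with the following property. If $H$ has diameter at most one at some time, its diameter stays at most $D$ for as long as the points outside $H$ contribute at most $\zeta$ to each $V_i$, $i\in H$.*

*Proof.* Centre $H$ at the origin. Let $\langle\cdot\rangle$ denote averaging over points or pairs of $H$. Put $M_j=\langle|y|^j\rangle$ and $r=\max_H|y_i|$. First ignore the outside points and the error in (6). Since
$$(y-y')\cdot(|y|^2y-|y'|^2y')\asymp|y-y'|^2(|y|^2+|y'|^2)$$
and $w(x)|x|^2=1-w(x)$, symmetrization gives
$$\dot M_4\le C\langle w(y-y')|y|^2\rangle-cM_2.$$

Fix a small $\beta>0$. By Lemma 9, all but a fraction $\beta$ of $H$ lies within distance $C_\beta$ of some point $y_*$. As the mean is zero, $|y_*|\le2C_\beta+2\sqrt{\beta M_2}$. A point farther than $C_\beta+\beta^{-1/2}$ from $y_*$ has average $w$ at most $2\beta$. Thus $\langle w|y|^2\rangle\le C\beta M_2+C'_\beta$, and
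$$\dot M_4\le C-cM_2.$$

If $r\ge1$, attraction moves a farthest point inward at speed at least $c/r$. At most a fraction $4M_2/r^2$ of $H$ lies within $r/2$ of that point, so repulsion contributes at most $C(M_2r^{-2}+r^{-3})$. Hence, for all $r$,
$$\frac{d}{dt}r^3\le C+CM_2-cr.$$

For a large constant $K$, the function $\Psi=r^3+KM_4$ therefore satisfies $\dot\Psi\le C-cr$. Since $r^3\le\Psi\le r^3+Kr^4$, we have $\dot\Psi\le-1$ on a sufficiently high fixed level of $\Psi$. On that level, the ignored terms contribute $O(\zeta+n^{-1/3})$. For small $\zeta$ the level cannot be crossed. ∎

**Lemma 11 (Escape).** *Partition the sample into groups with masses $m_r\ge c_0$ and means $z_r$. Put $\varrho=\min_{r\ne s}|z_r-z_s|$ and $U=\sum_{r<s}m_rm_sw(z_r-z_s)$.*

*(a) $|\nabla U|\ge c\max_{r\ne s}|f(z_r-z_s)|$.*

*(b) Suppose the leakage between groups is at most $\epsilon$. Let $D\ge1$ and $M\ge CD$ be constants. If $\varrho\ge M$ at some time, then $\varrho\ge cM$ for as long as all groups have diameter at most $D$. If they do so forever, then $\varrho\ge c\epsilon^{-1/2}$ at all late times.*

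*Proof.* For a pair $r,s$, let $u$ be the direction of $z_r-z_s$. Sum $u\cdot\nabla_aU$ over the groups with $u\cdot z_a\ge u\cdot z_r$. Internal terms cancel, all remaining terms are nonpositive, and one equals $-2m_rm_s|f(z_r-z_s)|$. This proves (a).

Forces within a group cancel in its mean. For $\varrho\ge4D$, we obtain
$$\dot z_r=-\frac{\nabla_rU}{2m_rZ}+O(D\varrho^{-4}+\epsilon/\varrho+n^{-1/3}).$$
Here $U\asymp\varrho^{-2}$, and $|\nabla U|\asymp\varrho^{-3}$ by (a). So $\dot U\le-c\varrho^{-6}$ whenever $CD\le\varrho\le c\epsilon^{-1/2}$, which proves (b). ∎

### B.2 Proof of Theorem 2

*Step 1: the linear regime.* Let $s_k=\sigma\rho_k/\sqrt n$, and let $k_1$ be the first index with $s_k\ge\epsilon$. Then $t_{k_1}\le T$ and $k_1\le n^2$.

For $k\ge K_0$ we have $\operatorname{diam}x^{(k)}\le\operatorname{diam}x^{(K_0)}=O_P(1)$. Apply Lemma 7 with $b_k=\sigma\log n$ before $K_0$ and $b_k=s_k\log(1/\epsilon)$ from $K_0$ on. By (5), the error at $k_1$ is $O(\epsilon s_{k_1})$.

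Lemma 8 and (3) now give $c_2\in(0,1/2]$, independent of the small constant $c_1$, such that with probability $1-o(1)$ the map $y^{(k_1)}$ has

- diameter $O(\epsilon\log(1/\epsilon))$,
- cluster diameters at most $\epsilon^{1+c_2}$, and
- gaps between means at least $\epsilon^{1+2c_1}$.

*Step 2: comparison with pure repulsion.* Collapse each cluster to its mean, and evolve the resulting map $z$ under the repulsive part of $V$. Its $R$ points move in the common field $Z^{-1}\sum_sm_sf(\cdot-z_s)$, where $m_s=|H_s|/n$ and $c\le Z\le1$.

Put $\bar\varrho=\operatorname{diam}z$ and $e=\operatorname{diam}(y-z)$. While $\bar\varrho$ is below a small constant, every gap of $z$ has logarithmic derivative $1+O(n^{-1}+\bar\varrho^2)$. The linear part of $V$ is $\frac n{n-1}I-L$, and $e^{-tL}$ is stochastic. So, while $e\le\bar\varrho$, (6) gives
$$\dot e\le(1+C/n+C\bar\varrho^2)e+C\epsilon\bar\varrho.$$
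When $\bar\varrho$ reaches that constant, $e\le C\epsilon^{c_2-2c_1}$ and all gaps are at least $\epsilon^{3c_1}$.

Fix a large $M$. Since $U$ is bounded and $\dot U\le-c|\nabla U|^2$, Lemma 11(a) bounds by $C_M$ the total time during which some gap lies in $[1/M,M]$. During that time, gaps shrink at exponential rate at most $C$. At other times, a gap below $1/M$ grows at exponential rate at least $c$. Indeed, along it the nearby points contribute at least $cI$ to the Jacobian of the field, and the others contribute $O(M^{-4})$.

Thus all gaps exceed $M$ at some moment within a further time $Cc_1\log(1/\epsilon)+C'_M$. By Gronwall's inequality, at that moment $e\le C''_M\epsilon^{c_2-Cc_1}$. This is $o(1)$ if $c_1$ is small.

*Step 3: persistence.* While diameters are at most $D$ and gaps are at least $cM$, outside forces are $O(M^{-3}+\epsilon)$. For large $M$, Lemmas 10 and 11(b) maintain each other's hypotheses for all time. ∎

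## Appendix C. Analysis of the Two Examples

### C.1 Reduction to a Symmetric Flow

Put $\Delta=n^{-1/3}$, $D_a=\sum_bm_bK_{ab}$ and $\bar\pi_{ab}=\frac12K_{ab}(D_a^{-1}+D_b^{-1})$. Let $n_a$ count the points of type $a$. Since $|\xi_a|^2=O(\log n)$ and $p\ge n$, Gaussian and binomial tail bounds give, with probability $1-o(1)$,
$$n_a/n=m_a+O(\Delta),\qquad\pi_{ij}=\bar\pi_{a(i)a(j)}+O(\Delta).$$
We condition on this event. Intercluster degrees are at most $\epsilon/2$ in both templates, so (C) holds. All degrees are $1+O(\epsilon)$.

Define $\bar V$ and $\bar L$ by using $\bar\pi$ and giving a point of type $b$ the weight $m_b/n_b$ instead of $1/n$. Do the same in $Z$, including its diagonal. Then (6) also holds with $\bar V$. Moreover, $L-\bar L=O(\Delta)$ in the $\ell_2$ and $\ell_\infty$ operator norms.

The operator $\bar L$ multiplies deviations from the type means $\bar y_a$ by $1+O(\epsilon)$. On the type means it is self-adjoint for the weights $m_a$. By first-order perturbation theory, its $R$ lowest eigenvalues agree up to $O(\epsilon^2)$ with those of its compression to cluster-constant vectors. Using the symmetries, they are as follows.

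- **Rhombus.** They are $0$, $\lambda\asymp\ell$, $(2+o(1))\lambda$, and a fourth exceeding $\lambda+(1-2\delta/3)\epsilon$. Only the second eigenvector is odd from left to right. Only the fourth is odd from top to bottom.
- **Pyramid.** They are $0$, $\lambda\approx3\ell/2$ (double), two values near $2\ell$, and one near $25\ell$. The relative errors are $O(\mu+\kappa)+o(1)$.

A diagonal matrix $I+O(\Delta)$ symmetrizes $\bar L$. By Weyl's inequality, the eigenvalues of $L$ and $\bar L$ differ by $O(\Delta)$. Also $\|(\bar L-\lambda_r)v_r\|_\infty=O(\Delta)$. Hence each $v_r$ with eigenvalue near $\lambda$ is within $O(\Delta/\epsilon)$, in maximum norm, of the corresponding eigenspace of $\bar L$. For the rhombus this holds for all four eigenvalues.

Let $\mathcal M$ be the following space of maps, constant on types.

- For the rhombus, the right and left core points are at $\pm B$, and the satellites are at $\pm S$, with $B,S\in\mathbb R^{1\times2}$.
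- For the pyramid, the apex is at $0$, and the corner and satellite indexed by $v$ are at $vB$ and $vS$, with $B,S\in\mathbb R^{2\times2}$.

By symmetry, $\mathcal M$ is invariant under $\dot z=\bar V(z)$. On it,
$$\bar L(B,S)=(\gamma B-\ell_1S,\ \ell_2S-\ell_1B),\qquad\gamma=\frac{2\kappa}{1+\kappa}+O(\epsilon),\quad\ell_1,\ell_2\asymp\ell.$$
The eigenspace for $\lambda$ is $B=\omega S$, where $\omega=\ell_1/(\gamma-\lambda)\asymp\ell/\kappa$.

**Proposition 12 (Overshooting creates symmetry).** *Assume (I), (T) and $T\le n^{1/10}$. Put $s_k=\sigma\rho_kF_k(\lambda)/\sqrt n$.*

*(a) With probability $1-o(1)$, $\operatorname{diam}(y^{(K_0)}-\tilde y^{(K_0)})\le s_{K_0}n^{-1/20}$.*

*(b) Let $\Theta\to\infty$, and let $s_*$ be a small constant. With probability at least $1-\delta/2$, there are a matrix $G$ with singular values in $[c,C]$ and a solution $z(t)\in\mathcal M$ of $\dot z=\bar V(z)$ such that*
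$$S(0)=s_*(G+O(s_*^2)),\qquad B(0)=\omega s_*(G+O(s_*^2)),\tag{7}$$
*and, after a shift of time in the embedding stage,*
$$\operatorname{diam}(y(t)-z(t))\le Ce^{Ct-c\Theta}\qquad(t\ge0).\tag{8}$$
*The bounds on $G$, the choice of $s_*$ and the constants in (7) do not depend on $\kappa$.*

*Proof.* Let $k_1>K_0$ be the first index with $s_k\ge n^{-1/3}$. Taking logarithms gives $(1+o(1))t_{k_1}=T-\frac13\log n+O(1)$. Hence $0.6T\le t_{k_1}\le2T$ and $k_1\le n^2$.

Use the seminorm
$$|y|_*=\Big(\sum_am_a\Big|\bar y_a-\sum_bm_b\bar y_b\Big|^2\Big)^{1/2}+\max_i|y_i-\bar y_{a(i)}|.$$
Lemma 7 applies with the rate $\lambda-C\Delta$. Changing $\lambda$ by $O(\Delta)$ changes $F_k(\lambda)$ by a factor $1+O(n^{-1/5})$. We claim that one may take
$$b_k=\min\{s_k\sqrt n\log n,\ n^{-1/3}\log^2n\}.$$
The first bound follows from $|g|_*=O_P(\sqrt{\log n})$. For the second, use Lemma 8. Only the term $\sigma\rho_kF_k(d)$ needs attention, and $d\ge0.99$. If $t_k\le0.6\log n$, this term is at most $n^{-0.48}$. Otherwise it is at most $s_k\sqrt ne^{-0.98t_k}\le s_kn^{-0.08}$. This proves the claim. Consequently,
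$$E_k\le Cs_kTn^{-1/6}\log^5n=o(s_kn^{-1/20})\qquad(k\le k_1),$$
which gives (a).

At $k_1$, the other slow modes are damped by $e^{-c\epsilon T}$ relative to $\lambda$. The fast part has relative size $O(n^{-c})$. Therefore $y^{(k_1)}/s_{k_1}$ is within $O(e^{-c\Theta})$ of the element $(\omega G,G)$ of $\mathcal M$. Here $G$ is a standard Gaussian matrix multiplied by a matrix whose singular values are of order one. Its singular values, and the other $g_r$, are suitably bounded with the stated probability.

Start $z$ at $s_{k_1}(\omega G,G)$, and put $s(t)=s_{k_1}e^{(1-\lambda)t}$. The linear part of $\bar V$ is $I-\bar L$. The remainder has Lipschitz constant $O(s^2)$ on maps of size $O(s)$. Until $s=s_*$, we thus have $|z|_*=O(s)$. While $e=|y-z|_*\le s$,
$$\dot e\le(1-\lambda+Cs^2)e+C\Delta s.$$
Integration gives $e/s\le C(e^{-c\Theta}+\Delta\log n)$.

When $B=0$, the only net force on a core point is attraction by satellites. Hence $\hat B=B/\omega$ and $S$ satisfy
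$$\dot{\hat B}=(1-\lambda)\hat B+(\gamma-\lambda)(S-\hat B)+O\big(s^2(|\hat B|+s)\big),$$
$$\dot S=(1-\lambda)S+\ell_1\omega(\hat B-S)+O(s^3),$$
with constants independent of $\kappa$. The coupling terms do not increase $\max\{|\hat B/s-G|,|S/s-G|\}$. So this maximum is $O(s^2)$.

Reset the clock when $s=s_*$. This gives (7), and Gronwall's inequality gives (8). ∎

### C.2 Proof of Theorem 3

*(a), early stop.* Take $i,j$ in one cluster. The Rayleigh quotient of $e_i-e_j$ is $d+O(\epsilon)$. By Lemma 8(c), $x_i^{(K_0)}-x_j^{(K_0)}$ has standard deviation at least
$$\sqrt ne^{-(\theta+C\epsilon)T_0}\ge n^{\delta/4}.$$
Differences of cluster means are $O_P(1)$. With (5), this gives $\operatorname{sep}\to0$.

*(a), late stop.* Consider $x^{(K_0)}/F_{K_0}(\lambda)$. By Lemma 8(c) and the parities of the eigenvectors, the means of $H_1$ and $H_2$ differ by
$$O_P\big(e^{-(1-2\delta/3)\epsilon T_0}+\Delta/\epsilon+e^{-cT_0}\big)=o_P(\epsilon).$$
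The means of the two types within $H_1$ differ by at least $c\epsilon|g_2|-o_P(\epsilon)$. This is a lower bound on the diameter of $H_1$. Since $n^{-1/20}=o(\epsilon)$, Proposition 12(a) transfers both estimates to $y^{(K_0)}$.

*(b).* The solution $z$ constructed above stays on the line spanned by $G$, so we treat $B$ and $S$ as scalars, initially positive. At $B=0$, the nearer satellite attracts more strongly than the farther one. Thus
$$\dot B=a(t)B+u(t),\qquad|a(t)|\le C,\quad0\le u(t)\le C\epsilon.$$
It follows that $c\epsilon e^{-Ct}\le B\le C\epsilon e^{Ct}$.

Whenever $S\ge B$, we have $\dot S\ge\frac14f(2S)-C\epsilon$. So by time $c\log(1/\epsilon)$, with $c$ small, $S\to\infty$ while $B=o(1)$. The same inequality keeps $S$ uniformly large as long as $B$ is bounded.

From then on, with $w=w(2B)$, we have $Z=\frac14+\frac w8+o(1)$ and
$$a(t)=2w\Big(\frac{2w}{2+w}-\frac\kappa{1+\kappa}\Big)+o(1).$$
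The main term exceeds $1/3$ at $B=0$. It changes sign once, at $(2B)^2=1/\kappa-1/2$. Hence within time $C\log(1/\epsilon)$, $B$ comes within $o(1)$ of this value and stays there.

For large $C_1$, (8) transfers this configuration to $y$ on a time interval of length $c\Theta$. The island at $B$ consists of the right-hand types of $H_1$ and $H_2$, and the island at $-B$ consists of the left-hand types. ∎

### C.3 Proof of Theorem 5

Constants are chosen in the order $\mu,s_*,b_*,\kappa$, and then $\epsilon\to0$. In Steps 1 to 3, the constants $c,C$ do not depend on $\kappa$.

*Step 1: repulsion makes a parallelogram square.* Suppose the rows $u,v$ of an invertible $2\times2$ matrix $X$ evolve by
$$\dot u=\psi(|u|^2)u+\phi(|u-v|^2)(u-v)+\phi(|u+v|^2)(u+v)\tag{9}$$
and the same equation with $u,v$ exchanged. Put
$$N=|X|^2,\qquad s=u\cdot v,\qquad\chi=\log\frac N{2|\det X|}\ge0.$$
The points $\pm u,\pm v$ form a square exactly when $\chi=0$. Direct differentiation gives
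$$\tfrac12\dot N=\psi(|u|^2)|u|^2+\psi(|v|^2)|v|^2+\sum_\pm\phi(N\pm2s)(N\pm2s),$$
$$N\dot\chi=\big(\psi(|u|^2)-\psi(|v|^2)\big)(|u|^2-|v|^2)+4s\big(\phi(N+2s)-\phi(N-2s)\big).\tag{10}$$
Note that $(|u|^2-|v|^2)^2+4s^2=N^2(1-e^{-2\chi})$.

Suppose $N\ge c$ and $\chi\le C$. Suppose also that $\phi,\psi\asymp(1+x)^{-2}$ and $-\phi',-\psi'\asymp(1+x)^{-3}$ for $x\in[0,2N]$. Then
$$\dot N\asymp N^{-1},\qquad\dot\chi\le-cN^{-2}\chi.\tag{11}$$

*Step 2: the satellites leave and the core grows.* Let $m_c\ge1/2$ be the mass of the core, and let $J=m\sum_vDf(vS)$. The satellites' repulsive field is odd, so
$$\dot B=B\Big(\frac{m_cI+J}Z-\gamma I\Big)+O(|B|^3+\ell).\tag{12}$$
We have $Df(x)=w^2I-4w^3xx^\top\succeq-I/4$. So the matrix in parentheses is at least $(3/8-\gamma)I\succeq I/3$.

By (7), $|B(0)|\ge c\ell/\kappa$. For small $\kappa$, therefore, $|B|$ grows at an exponential rate in $[1/4,C]$. It reaches a small constant $b_*$ at a time $t_*\asymp\log(1/\epsilon)$.

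On $[0,t_*]$, the matrix $S$ obeys (9) with
$$\phi(x)=\frac m{Z(1+x)^2},\qquad\psi(x)=\frac{m_c}{Z(1+x)^2}+\frac{2m}{Z(1+4x)^2},$$
up to an error $O(|B|N^{-2}+\epsilon)$, as long as $N\ge c$ and $\chi\le C$. This error is $o(N^{-7/4})$. Indeed, $N$ is at most a power of $\log(1/\epsilon)$, and $|B|=o(1)$ until time $t_*/2$, by which time (11) gives $N\to\infty$. Consequently $\dot N\asymp1/N$ and
$$\frac{d\chi}{d\log N}\le-c\chi+o(1)N^{-1/4}.$$
This maintains the assumed bounds and gives $\chi\le CN^{-c}$.

For a square, $J$ is scalar. In general, the traceless part $J_0$ of $J/Z$ is $O(\sqrt\chi N^{-2})$. Since $dt\asymp N\,dN$, we get $\int|J_0|\,dt\le C$.

Let $\dot W=WJ_0$ with $W(0)=I$. Both $W$ and $W^{-1}$ are bounded. By (12), the normalized matrix $BW^{-1}/|BW^{-1}|$ moves by at most
$$C\int_0^{t_*}\big(|B|^2+\ell/|B|\big)\,dt\le C(b_*^2+\kappa).$$
For small $b_*$ and $\kappa$, (7) now shows that $B(t_*)$ has condition number at most $C$. The satellites' distances from the core and from one another tend to infinity.

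*Step 3: the cage forms.* On bounded time intervals after $t_*$, the matrix $B$ follows (9), up to $o(1)$, with
$$\phi(x)=\frac m{Z(1+x)^2}-\frac{\kappa'}{1+x},\qquad\psi(x)=\frac\mu{Z(1+x)^2}+\frac{2m}{Z(1+4x)^2}-\frac{2\kappa\kappa'}{1+4x}.$$
Here $\kappa'=\kappa/(1+\kappa)^2$, and $Z$ is evaluated with the satellites at infinity. It suffices to analyze this limiting system. Now let $N,\chi$ refer to $B$.

Since $m/Z\ge1/9$, (11) holds until $N=1/(100\kappa)$. At that time $\chi\le C\kappa^c$.

Suppose next that $1/100\le\kappa N\le3/2$ and $\chi\le C\kappa^c$. Then $Z=8m^2+\mu^2+O(\kappa)$, so $m/Z=1+O(\mu+\kappa)$. Both $\phi$ and $\psi$ decrease on $[0,1.6/\kappa]$, which contains all arguments in (10). Hence $\chi$ does not increase, and
$$\dot N=\frac5N-4\kappa+\kappa\,\big(O(\mu)+O(\kappa^c)\big),$$
where the constant in $O(\mu)$ is absolute. After a time bounded independently of $\epsilon$, we have $\kappa N=5/4+O(\mu)+O(\kappa^c)$.

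The total time is $O(\log(1/\epsilon))$. For large $C_1$, (8) places the actual map within $o(1)$ of this configuration. The rest of the proof uses no symmetry of the map.

*Step 4: the normalization stays fixed.* Evaluating the loss at this configuration gives $\mathrm{KL}=O(\mu\log(1/\mu))$, with an absolute constant, when $\kappa\le\mu$. The apex contributes this order, and all other pairs contribute $O(\mu+\kappa)+o(1)$. By Lemma 9 and Pinsker's inequality, at all later times
$$n^{-2}\sum_{i\ne j}|\pi_{ij}-w_{ij}/Z|\le\beta:=C\sqrt{\mu\log(1/\mu)}.$$

Within a satellite, $\pi_{ij}=1/m+o(1)$. By averaging, some four of its points have all six values $1+|y_i-y_j|^2$ equal to $(1+O(\beta))m/Z$. Among four planar points, the largest squared distance is at least twice the smallest. Together with nonnegativity of squared distances, this forces
$$m/Z=1+O(\beta).$$
Li and Mossel (2026) use a similar obstruction to equidistant points.

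*Step 5: the cage is stable.* Multiply the five core means by $\sqrt\kappa$, call them $u_0,\dots,u_4$ with $u_0$ the apex, and multiply time by $\kappa^2$. Suppose that

1. all nine types have diameter at most $D$;
2. the satellites are at least $1/\kappa$ from the core and from one another;
3. the $u_a$ are near a square of squared side $5/4$ together with its centre.

Then, with $\sim$ denoting adjacency of corners,
$$\dot u_a=\sum_{b\ne0,a}\frac{u_a-u_b}{|u_a-u_b|^4}-\sum_{b\sim a}\frac{u_a-u_b}{|u_a-u_b|^2}+O(\beta+D\sqrt\kappa)+o(1).\tag{13}$$

Without the error terms, the corners follow a gradient flow for
$$\mathcal H=\sum_{\text{sides}}(x^{-1}+\log x)+\sum_{\text{diagonals}}x^{-1},$$
where $x$ denotes squared length. At the square, the side and diagonal terms have derivatives $4/25$ and $-4/25$, and all have positive second derivatives. In any quadrilateral, the squared sides sum to at least the squared diagonals. So, locally, $\mathcal H$ exceeds its value at the square by at least a constant times the sum of the squared changes of the six values $x$. The square is therefore a nondegenerate minimum modulo rigid motions.

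The apex descends the potential $\sum_{b\ne0}|u_0-u_b|^{-2}$. At the centre, its Hessian is scalar by symmetry. It is positive because the planar Laplacian of $|x|^{-2}$ is $4|x|^{-4}$.

Modulo rigid motions, the linearization of the unperturbed system (13) is thus block triangular with stable blocks. A quadratic Lyapunov function gives an arbitrarily small neighborhood that is invariant under all perturbations below a fixed size. Choose it within the tolerance of the theorem. Choose $\mu$ small enough for the terms $O(\mu)$ in Step 3 and $O(\beta)$ in (13).

Apply Lemma 10 to the nine types. Its constants depend only on $\mu$. Under properties 1 to 3, outside forces are $O(\kappa^{3/2})$. For small $\kappa$, the lemma therefore maintains property 1.

For small $\kappa$ and $\epsilon$, Step 3 enters the invariant neighborhood, and (13) maintains property 3. Lemma 11(b) maintains property 2, when applied to the whole core and the four satellites with diameter bound $C\kappa^{-1/2}$. Its hypothesis holds because the initial gaps tend to infinity.

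By continuity, all three properties hold forever. Since $D\sqrt\kappa$ is small, every core point is within the stated tolerance. ∎
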